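\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\EXPTIME}{\textsc{ExpTime}}
\newcommand{\EXPSPACE}{\textsc{ExpSpace}}
\newcommand{\ACK}{\textsc{Ackermann}}
\newcommand{\lr}{\langle\,}
\newcommand{\rr}{\,\rangle}
\newcommand{\move}{\xrightarrow{\text{move}}}
\newcommand{\wcr}[1]{\xrightarrow{\text{create}(#1)}}
\newcommand{\scr}[1]{\xrightarrow{\text{s-create}(#1)}}
\newcommand{\zero}{\mathbf{0}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\title{Connectivity Games with Node Creation Only:\\ Tight Bounds for Reachability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the connectivity games of Gr\"uner, Radmacher, and Thomas, Destructor deletes nodes of a network while Constructor applies relabeling, movement, and creation rules.
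These authors asked whether it is decidable if Constructor can reach a connected network when she has only creation rules.
We show that it is, and we determine the complexity.
The problem is \ACK-complete, and hence not primitive recursive, if a rule may create a node without neighbors.
It is \EXPSPACE-complete if every new node must receive a neighbor, and \EXPTIME-complete if all new nodes are deletable.
The main tool is an exchange lemma that lets a Petri net certify the connectivity of a growing graph without storing its components.
Decidability is lost if Constructor may perform two creations per turn (nodes without neighbors being allowed), or if the creation of undeletable nodes is combined with movement.
Together with earlier results, this settles decidability for the reachability objective under all sixteen combinations of rule types.
\end{abstract}

\section{Introduction and Motivation}

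A network that suffers from faults can be repaired, or it can be extended until the faults no longer matter.
Gr\"uner, Radmacher, and Thomas~\cite{GRT11} study both options in a game on node-labeled graphs.
Nodes are \emph{weak} or \emph{strong}, and in each round \emph{Destructor} may delete a weak one.
\emph{Constructor} answers with a rule from a given finite set.
A rule relabels adjacent nodes, moves the property of being strong along an edge, or creates a weak or a strong node.
A new node is attached to some strong nodes, which we call its \emph{anchors}, and their labels may change in the process.
In the reachability game Constructor wants to turn a disconnected network into a connected one.

The upper bounds for reachability in~\cite{GRT11} all concern games without creation, and all lie within \EXPTIME.
For games with creation, that paper shows undecidability when strong creation is combined with relabeling, or weak creation with movement.
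Its first list of open questions~\cite[Section~5, item~1]{GRT11} includes the decidability of reachability games that have \emph{only} creation rules.

We answer this question with matching upper and lower bounds.
The complexity depends on a detail of the model.
The definition in~\cite{GRT11} states no lower bound on the number of anchors, although all rules used there have at least one.
We call such rules \emph{anchored}, and we treat both readings of the definition.
An unanchored rule models a client that appears without any link and has to be connected later.
With anchored rules only, the problem is \EXPSPACE-complete.
With unanchored rules it remains decidable but becomes \ACK-complete.
Both lower bounds hold for an initial network of two isolated nodes.

These two lower bounds come from short simulations of Petri nets.
The main work is to show that the \ACK{} bound cannot be raised to undecidability.
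A creation rule does not inspect edges, so counting labels tells us which sequences of rules can be executed.
Whether the result is connected, however, depends on which of several equally labeled nodes serve as anchors.
With unanchored rules there can be arbitrarily many components, each with arbitrarily many usable nodes, and no fixed list of counters describes them.
We therefore do not track the components at all.
We give a certificate, checkable by a Petri net, which guarantees that the choices of anchors can be exchanged until the result is connected (Lemma~\ref{lem:exchange}).

We then examine how far decidability extends.
Table~\ref{tab:results} collects the results.
They determine exactly which combinations of the four rule types have a decidable reachability problem (Corollary~\ref{cor:classification}).

\begin{table}[ht]
\centering
\begin{tabular}{lll}\toprule
allowed rules & reachability problem & Theorem\\ \midrule
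\textbf{creation only} & &\\
\enspace s-create, w-create & \ACK-complete & \ref{thm:ack-hard}, \ref{thm:ack}\\
\enspace s-create, with or without w-create; all anchored & \EXPSPACE-complete & \ref{thm:expspace}\\
\enspace w-create & \EXPTIME-complete & \ref{thm:exptime}\\
\textbf{extensions} & &\\
\enspace w-create, relabel & \EXPTIME-complete & \ref{thm:exptime}\\
\enspace s-create, move & undecidable & \ref{thm:move}\\
\enspace s-create, w-create; two creations per turn & undecidable & \ref{thm:double}\\
\enspace s-create, anchored; the goal is biconnectivity & \ACK-hard & \ref{thm:biconnected}\\ \bottomrule
\end{tabular}
\caption{Results of this paper. Here \emph{s-create} and \emph{w-create} stand for strong and weak creation. Unanchored rules are allowed unless the row excludes them.}
\label{tab:results}
\end{table}

Section~\ref{sect:model} recalls the model and the facts on Petri nets that we use.
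Section~\ref{sect:creation} treats games with only creation rules, and Section~\ref{sect:extended} treats the extensions.
Section~\ref{sect:perspectives} lists what remains open.

\paragraph{Related Work.}
The games go back to Radmacher and Thomas~\cite{RT08}, who proved undecidability for the goal of a biconnected network.
The closest earlier work is~\cite{GRT11}, whose numbering we cite; see also the journal version~\cite{GRT13} and the thesis~\cite{Rad12}.
We are not aware of an earlier solution of the creation-only case.
Our Lemma~\ref{lem:solid} adapts to reachability an observation made in~\cite[Theorem~3.6]{GRT11} for safety: without movement, a Destructor who never skips keeps the network small.

We rely on the known complexity of coverability~\cite{Lip76,Rac78,KMSSW23} and reachability~\cite{LS19,CO21,Ler21} in Petri nets.
Our \emph{wirings} are essentially the processes of a Petri net, and exchanging two wires is the swap operation of Best and Devillers~\cite{BD87}.
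Merging cycles by such exchanges is a classical idea.
It is familiar from Euler tours, from Nash-Williams' connected detachments~\cite{NW85}, and from Esparza's characterization of reachability in communication-free nets~\cite{Esp97}.
In our setting the exchanges must also respect the order of the moves, and the resulting criterion must be checkable by a Petri net.

\section{Growing Networks via Games}\label{sect:model}

We recall the model of~\cite{GRT11}.
A \emph{network} is a finite undirected graph $(V,E)$ whose nodes carry labels from an alphabet~$\Sigma$, together with sets $S\subseteq A\subseteq V$.
Nodes in $A$ are \emph{active}, nodes in $S$ are \emph{strong}, nodes in $A\setminus S$ are \emph{weak}, and the others are \emph{deleted}.
Components, isolated nodes, and connectivity refer to the subgraph induced by~$A$.

A game $(G,R)$ consists of a disconnected network $G$ and a finite rule set~$R$.
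The players alternate, beginning with Destructor, and either may skip.
A move of Destructor deletes one weak node.
A move of Constructor applies one rule of~$R$.
\begin{description}
\item[Relabeling.] The rule $\lr a,b\longrightarrow c,d\rr$ replaces the labels $a,b$ of two adjacent active nodes by $c,d$. One rule may consist of several such steps.
\item[Movement.] The rule $\lr a\move b\rr$ needs an edge from a strong node $u$ labeled $a$ to a weak or deleted node $v$ labeled~$b$. It makes $v$ strong and $u$ weak.
\item[Creation.] The rule $\lr a_1,\dots,a_n\wcr{c}a_1',\dots,a_n'\rr$ needs $n$ distinct strong nodes labeled $a_1,\dots,a_n$, the \emph{anchors}.
It relabels them with $a_1',\dots,a_n'$ and adds a weak node labeled $c$ whose neighbors are the anchors.
With ``s-create'' in place of ``create'' the new node is strong.
We allow $n\ge 0$ and call the rule \emph{anchored} if $n\ge1$.
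\end{description}
Constructor wins a play if a connected network occurs in it.
The \emph{dynamic reachability problem} asks whether she has a winning strategy in a given game.
In all our constructions, $\#$ is a label that no rule requires.

\begin{example}
Let $G$ consist of two disjoint edges, each joining a strong $a$-node to a strong $b$-node, and let $\lr a,b\scr{\#}\#,\#\rr$ be the only rule.
If Constructor takes the anchors from different components, she wins at once.
If she takes them from the same component, that component is cut off forever.
Both choices leave the same multiset of labels.
\end{example}

We use Petri nets in the form of \emph{vector addition systems with states} (VASS).
A VASS of dimension $d$ has a finite state set $Q$, states $q_0,q_f\in Q$, and finitely many transitions $(q,u,q')\in Q\times\mathbb Z^d\times Q$.
Such a transition leads from $(q,x)$ to $(q',x+u)$ if both $x$ and $x+u$ lie in~$\mathbb N^d$.
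In a \emph{unit} VASS every transition increments or decrements a single counter by one.
The following facts are known.
\begin{itemize}
\item[(F1)] Deciding whether $(q_f,\zero)$ is reachable from $(q_0,\zero)$ is in \ACK~\cite{LS19}. It is \ACK-hard, already for unit VASS~\cite{CO21,Ler21}.
\item[(F2)] Deciding whether some $(q_f,x)$ is reachable from $(q_0,\zero)$ is \EXPSPACE-hard for unit VASS~\cite{Lip76}.
It can be done in nondeterministic space $2^{O(d)}\log s$, where $s$ is the size of the VASS in unary encoding (\cite[Corollary~3.4]{KMSSW23}, refining~\cite{Rac78}).
\end{itemize}
Here \ACK{} is the class of problems solvable in time $\mathrm{Ack}(p(n))$ for some primitive recursive~$p$.
It is closed under primitive recursive Turing reductions, and problems that are hard for it are not primitive recursive~\cite{Sch16}.

\section{Results for Games with Only Creation Rules}\label{sect:creation}

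\paragraph{The General Case.}
We begin with the lower bound.
A weak creation relabels its anchors, but Destructor can remove the connection that it makes between them.
This lets us store counter values in isolated nodes, all of which Constructor must collect before she can win.

\begin{theorem}\label{thm:ack-hard}
For games with only creation rules, unanchored ones included, the dynamic reachability problem is \ACK-hard.
This holds even if the initial network consists of two isolated strong nodes, every rule has at most two anchors, and only one rule is unanchored.
\end{theorem}
\begin{proof}
Given a unit VASS, start with a \emph{control node} $\kappa$ labeled $q_0$ and a \emph{target node} $\tau$ labeled~$\top$.
The rules are
\begin{align}
&\lr \scr{\circ}\rr, \label{r:spawn}\\
&\lr q,\circ\wcr{\#}q',c_i\rr &&\text{for each increment of counter $i$ leading from $q$ to $q'$,}\label{r:inc}\\
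&\lr q,c_i\scr{\#}q',\#\rr &&\text{for each decrement of counter $i$ leading from $q$ to $q'$,}\label{r:dec}\\
&\lr q_f,\top\scr{\#}\#,\#\rr. \label{r:fin}
\end{align}
Suppose that there is a run from $(q_0,\zero)$ to $(q_f,\zero)$.
Constructor follows it, using \eqref{r:spawn} and \eqref{r:inc} for each increment and \eqref{r:dec} for each decrement, and then applies~\eqref{r:fin}.
Since the counters end at zero, every node created by \eqref{r:spawn} has been an anchor of~\eqref{r:dec}.
So each of these nodes, and also $\tau$, has a strong common neighbor with~$\kappa$.
All other created nodes are adjacent to~$\kappa$.
The network is connected, whatever Destructor has done.

Conversely, let Destructor delete every weak node immediately.
The node $\tau$ is isolated until \eqref{r:fin} is applied.
At each of Constructor's turns up to then, all $c_i$-nodes are isolated, and their numbers together with the label of $\kappa$ form a reachable configuration of the VASS.
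After \eqref{r:fin}, only \eqref{r:spawn} is applicable, so any remaining $c_i$-node stays isolated.
Hence Constructor wins only if $(q_f,\zero)$ is reachable, and (F1) applies.
\end{proof}

\paragraph{Eliminating Destructor.}
For the upper bounds we first reduce the game to a one-player problem.
This step works for every game without movement rules.
In such a game strong nodes stay strong, and a weak node never gains a neighbor.
Deleted nodes never return, so we discard them.

\begin{lemma}\label{lem:dominate}
Consider a game without movement rules.
\begin{enumerate}
\item[(a)] Destructor wins from every disconnected network that has a component without strong nodes.
\item[(b)] Let $v$ be a weak node of $G$ with a strong neighbor. If Constructor wins from $G-v$, then she wins from $G$ with the same player to move.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), Destructor skips forever. No node disappears, and the component never gains an edge.

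For (b), Constructor plays as if $v$ were absent and treats a deletion of $v$ as a skip.
Her moves remain legal.
When the imagined network is connected, so is the real one, because $v$ is either deleted or still adjacent to its strong neighbor.
\end{proof}

By (a), applying an unanchored weak creation rule to a disconnected network loses the game.
We assume from now on that such rules have been removed from~$R$.

Call a network \emph{solid} if it has no weak node.
A \emph{derivation} from a solid network is a nonempty sequence of rule applications in which every weak node is deleted right after its creation, unless it is created in the last step.
It is \emph{successful} if it ends in a connected network.

\begin{lemma}\label{lem:solid}
Consider a game $(G,R)$ without movement rules, where $G$ has $k$ nodes.
\begin{enumerate}
\item[(a)] Constructor wins from a disconnected solid network iff it has a successful derivation.
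\item[(b)] The winner of $(G,R)$ can be computed in exponential time, given an oracle that tells which disconnected solid networks with at most $k$ nodes have a successful derivation.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) In a solid network Destructor can only skip, so it does not matter who moves first.
Suppose that Constructor wins, and let Destructor delete every weak node immediately.
Deleting a node that has a neighbor cannot connect a disconnected network.
So the first connected network results from a move of Constructor, and her moves up to that point form a successful derivation.

For the converse we use induction on the length of the derivation.
Constructor applies its first rule.
If that is the only step, she has won.
Otherwise the derivation continues from a solid network $G'$, from which she wins by induction or because $G'$ is connected.
At her next turn the network is $G'$, possibly with one additional weak node that has a strong neighbor.
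She wins by Lemma~\ref{lem:dominate}(b).

(b) Let $H$ be the game in which Destructor may not skip and a play stops as soon as one of the following cases occurs, taken in this order.
\begin{itemize}
\item The network is connected. Constructor wins.
\item Some component has no strong node. Destructor wins.
\item The network is solid and Destructor is to move. The oracle names the winner.
\end{itemize}
By (a) and Lemma~\ref{lem:dominate}(a), these verdicts agree with the original game.
Thus a winning strategy of Constructor in the original game also wins~$H$.

At every other position of Destructor, some component contains both weak and strong nodes, so some weak node has a strong neighbor.
By Lemma~\ref{lem:dominate}(b), if Constructor wins the original game after every deletion at this position, she also wins after a skip.
Induction on the number of moves that she needs in $H$ shows that her winning positions in $H$ are winning in the original game.

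Each round of $H$ first removes a node and then adds at most one.
So all its networks have at most $k$ nodes, and $H$ has exponentially many positions up to isomorphism.
It can be built and solved in exponential time.
\end{proof}

\paragraph{Derivations as Wirings.}
Next we separate the choice of rules from the choice of anchors.
Fix a finite set of \emph{types}.
A \emph{brick} $[a_1\dots a_n\mid b_1\dots b_m]$ has $n\ge0$ \emph{input ports} of types $a_1,\dots,a_n$ and $m\ge0$ \emph{output ports} of types $b_1,\dots,b_m$.
The positions $1,\dots,N$ of a word of bricks are its \emph{events}.
A \emph{wiring} of the word is a bijection from its output ports to its input ports that maps each port to a port of the same type at a later event.
The matched pairs are the \emph{wires}.
The wiring is \emph{connected} if the events and wires form a connected undirected multigraph.

\begin{lemma}\label{lem:bricks}
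Given a disconnected solid network $G$ and a set $R$ of creation rules, one can compute in polynomial time a regular expression for a language $L$ of words of bricks such that $G$ has a successful derivation iff some word of $L$ has a connected wiring.
\end{lemma}
\begin{proof}
The types are the labels and auxiliary symbols $1,\dots,r$, where $r$ is the largest number of anchors in a rule.
The word $w_0$ has one brick for each component of $G$. This brick has no inputs, and it has one output for each node of the component, typed by the node's label.
For a rule $\rho$ that relabels $a_1,\dots,a_n$ to $a'_1,\dots,a'_n$ and creates a $c$-node, put
\[
b_\rho=[a_1\dots a_n\mid a_1'\dots a_n'\,c],\qquad
w_\rho=\begin{cases} b_\rho&\text{if $\rho$ is strong,}\\
[a_1\mid 1]\cdots[a_n\mid n]\,[1\mid a_1']\cdots[n\mid a_n']&\text{if $\rho$ is weak.}\end{cases}
\]
Let
\[
L=w_0\;\{w_\rho:\rho\in R\}^*\;\{b_\rho:\rho\in R\}\;\{[a\mid\ ]:a\in\Sigma\}^*.
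\]
Build a wiring from left to right, and call an output port \emph{open} while it is not yet wired.
We match this process with a derivation, keeping the following invariant after $w_0$ and after each~$w_\rho$:
the open ports correspond bijectively to the nodes of the current network, types agree with labels, and two nodes lie in the same component iff the events of their ports do.
Moreover, every component of events has an open port, because its last event has an output.

The invariant holds after~$w_0$.
Wiring the inputs $a_1,\dots,a_n$ of $w_\rho$ amounts to choosing $n$ distinct anchors with the right labels.
If $\rho$ is strong, $b_\rho$ merges their components and supplies ports for the anchors and the new node.
If $\rho$ is weak, the wires of auxiliary type are forced.
Each anchor then gets a new port in its old component and nothing is merged, just as in the network after the weak node is deleted.

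The last step of a derivation is represented by $b_\rho$ in both cases, since its new node is kept.
The trailing bricks close the open ports and only add leaves.
So successful derivations yield connected wirings of words in $L$, and conversely.
\end{proof}

\paragraph{A Certificate for Connectivity.}
Consider a word of $N\ge1$ bricks.
For $0\le t\le N$, \emph{gap} $t$ is the place after the first $t$ events.
A wire from event $i$ to event $j$ \emph{spans} the gaps $i,\dots,j-1$ and \emph{passes over} the events $i+1,\dots,j-1$.

The certificate records what a spanning tree rooted at event $1$ looks like locally.
A \emph{color} is a pair of a type and one of the three \emph{modes} forward, backward, and idle.
Let $C$ be the set of colors.
An \emph{annotation} assigns a mode, and thereby a color, to each port, and a set $P_t\subseteq C$ to each event~$t$.
We view $P_t$ also as a $0/1$ vector.
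Let $I_t,O_t\in\mathbb N^C$ count the input and output ports of $t$ by color.
Forward outputs and backward inputs are called \emph{up-ports}; they are meant to lead to the parent in the tree.
Forward inputs and backward outputs are called \emph{down-ports}.

An annotation defines a directed graph~$D$.
Its vertices are the events and the \emph{slots} $(\chi,t)$, where $\chi$ is a non-idle color and $t$ is a gap.
For each event $t$ and each forward color $\chi$ there are arcs
\[
t\to(\chi,t)\ \text{ if }O_t(\chi)>0,\qquad
(\chi,t-1)\to(\chi,t)\ \text{ if }\chi\in P_t,\qquad
(\chi,t-1)\to t\ \text{ if }I_t(\chi)>0.
\]
For a backward color $\chi$ the same three conditions give the reversed arcs.
Note that $D$ is defined without reference to any wiring.
The annotation is a \emph{certificate} if the following hold.
\begin{itemize}
\item[(C1)] Start with $\zero$ and, for $t=1,\dots,N$, first subtract $I_t+P_t$ and then add $O_t+P_t$. The vector stays in $\mathbb N^C$ and ends at~$\zero$.
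\item[(C2)] Event $1$ has no up-port, and every other event has exactly one.
\item[(C3)] From every event there is a path in $D$ to event~$1$.
\end{itemize}
A path in $D$ may switch between wires at any slot, and different paths may require incompatible switches.
The next lemma shows that a single wiring can nevertheless serve all events.

\begin{lemma}[Exchange lemma]\label{lem:exchange}
A nonempty word of bricks has a connected wiring iff it has a certificate.
\end{lemma}
\begin{proof}
Given a connected wiring, choose a spanning tree and root it at event~$1$.
Give both ports of a wire the mode forward if it is a tree edge whose earlier end is the child, backward if it is a tree edge whose later end is the child, and idle otherwise.
Let $P_t$ be the set of colors of the wires that pass over~$t$.
After event $t$, the vector in (C1) counts the wires spanning gap $t$ by color.
Each wire spanning gap $t-1$ either ends at $t$ or passes over it, which gives (C1).
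Condition (C2) holds because every event other than the root has one parent.
Each tree edge yields a path in $D$ from the child to the parent through the slots of the gaps it spans, which gives (C3).

Conversely, fix a certificate.
Call a wiring \emph{proper} if it only joins ports of equal color.
By (C1), a proper wiring can be built greedily from left to right.
In every proper wiring, the number of $\chi$-wires spanning gap $t-1$ is $\sum_{s<t}(O_s(\chi)-I_s(\chi))$.
By (C1) this number exceeds $I_t(\chi)$ when $\chi\in P_t$. Hence:
\begin{equation}
\text{if $\chi\in P_t$, then in every proper wiring some $\chi$-wire passes over $t$.}\tag{$*$}
\end{equation}

Each non-idle wire of a proper wiring joins an up-port to a down-port, and we direct it that way.
By a \emph{cycle} we mean a directed cycle of such wires.
By (C2), event $1$ has no outgoing wire and every other event has exactly one.
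So the cycles are pairwise disjoint, and a proper wiring without cycles is connected.
Call a proper wiring \emph{optimal} if its number of cycles is minimal, and assume for a contradiction that this number is positive.

\medskip\noindent
\emph{Claim. Let $W$ be optimal, and let $e$ and $f$ be wires of $W$ of the same color that both span gap~$s$. If $e$ lies on a cycle, then some optimal wiring has a wire that lies on a cycle, spans gap $s$, and uses the down-port of~$f$.}

\smallskip
If $f$ lies on a cycle, take $W$ itself.
Otherwise write $e=(u\to v)$ and $f=(u'\to v')$, and let $Z$ be the cycle of~$e$.
Since the colors agree, the two up-ports lie on one side of gap $s$ and the two down-ports on the other.
Exchanging the down-ports therefore gives a proper wiring $W'$, with new wires $u\to v'$ and $u'\to v$ that both span gap~$s$.

Let $X$ be the set of events reachable in $W$ from $v$ or $v'$, including these two.
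Then $u'\notin X$, because only $Z$ is reachable from $v$ and because $f$ lies on no cycle.
The set $X$ is also closed under the directed wires of $W'$, as the only new one that starts in $X$ is $u\to v'$.
In $W'$ the wire leaving $u'$ enters $X$, so $u'$ lies on no cycle of~$W'$.
The cycles of $W'$ that avoid $u$ are thus exactly the cycles of $W$ other than~$Z$.
By the optimality of $W$, there must be a cycle of $W'$ through $u$, and there is at most one.
So $W'$ is optimal and its wire $u\to v'$ lies on a cycle. This proves the claim.

\medskip
Call an event \emph{critical} if it lies on a cycle of some optimal wiring.
Call a slot $(\chi,s)$ critical if some optimal wiring has a $\chi$-wire that lies on a cycle and spans gap~$s$.
We show that every arc of $D$ that starts at a critical vertex ends at a critical vertex.
\begin{enumerate}
\item An arc from an event $t$ leads to a slot $(\chi,s)$ such that, in every proper wiring, the wire at the up-port of $t$ has color $\chi$ and spans gap~$s$. If $t$ lies on a cycle, so does this wire.
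\item Consider an arc from a critical slot $(\chi,s)$ to an event $t$, and let $W$ and $e$ witness that the slot is critical.
The event $t$ has a down-port of color $\chi$ whose wire $f$ in $W$ spans gap~$s$.
By the claim, $t$ is critical.
\item Consider an arc from a critical slot $(\chi,s)$ to a slot $(\chi,s')$, with $W$ and $e$ as before.
By $(*)$, $W$ has a $\chi$-wire $f$ that spans both gaps.
By the direction of the arc, gap $s'$ lies between gap $s$ and the down-port of~$f$.
So the wire provided by the claim also spans gap~$s'$.
\end{enumerate}
Some event is critical by assumption, so (C3) makes event $1$ critical.
This is impossible, since event $1$ has no outgoing wire.
\end{proof}

Condition (C1) can be checked with counters, and the other two conditions turn out to be regular.
This gives the main theorem.

\begin{theorem}\label{thm:ack}
For games with only creation rules, unanchored ones included, the dynamic reachability problem is decidable and \ACK-complete.
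\end{theorem}
\begin{proof}
Hardness is Theorem~\ref{thm:ack-hard}.
By Lemmas~\ref{lem:solid}--\ref{lem:exchange}, it remains to decide, for exponentially many regular languages $L$, whether some word of $L$ has a certificate.
View an annotated word as a word over the finite alphabet whose letters consist of a brick, modes for its ports, and a set of colors.
Membership of the underlying word in $L$ and condition (C2) are regular properties.

Condition (C3) fails iff some set $Y$ of vertices of $D$ is closed under arcs, contains an event, and does not contain event~$1$.
The $t$-th letter determines the arcs among the slots of gap $t-1$, the event $t$, and the slots of gap $t$, and all arcs arise in this way.
So a nondeterministic automaton with $O(2^{|C|})$ states can guess $Y$ and verify it from left to right.
It stores which slots of the current gap lie in $Y$ and whether an event of $Y$ has been seen.
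Determinization and complementation give an automaton for (C3) of doubly exponential size.

Take the product of the three automata.
Turn it into a VASS of dimension $|C|$ by replacing each transition with two, which subtract $I+P$ and then add $O+P$ for the letter read.
Add transitions with vector $\zero$ from the accepting states to a new state~$q_f$.
Then $(q_f,\zero)$ is reachable from the initial state with zero counters iff some word of $L$ has a certificate.
This is an elementary Turing reduction to the problem in (F1).
\end{proof}

In particular, no primitive recursive function of the size of these games bounds the number of moves that Constructor needs when she wins.
Otherwise a search of the truncated game tree would solve the problem in primitive recursive time.

\paragraph{Anchored Rules.}
If all rules are anchored, a derivation never starts a new component, and the components can be tracked directly.

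\begin{theorem}\label{thm:expspace}
For games with only anchored creation rules, the dynamic reachability problem is \EXPSPACE-complete.
Hardness holds even for strong creation rules with one or two anchors and an initial network of two isolated strong nodes.
\end{theorem}
\begin{proof}
In the proof of Theorem~\ref{thm:ack-hard}, replace rules \eqref{r:spawn} and \eqref{r:inc} by $\lr q\scr{c_i}q'\rr$.
All created nodes are now strong neighbors of $\kappa$, so Constructor wins iff the state $q_f$ is reachable.
Hardness follows from (F2).

For the upper bound we implement the oracle of Lemma~\ref{lem:solid}.
Consider a solid network with components $K_1,\dots,K_m$.
The nodes of $K_j$ have \emph{origin} $j$, and a new strong node inherits the origin of its first anchor.
Every node of origin $j$ is joined to $K_j$ through strong nodes.
So the components of each solid network in a derivation are given by a partition of the origins.

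Build a VASS that stores this partition in its state and has one counter for each pair of an origin and a label.
An initial transition loads the counters.
For each partition, each rule, and each choice of origins for its anchors, one transition subtracts the anchors and a second one adds them back with their new labels.
For a strong rule the second transition also adds the new node and merges the classes of the anchors.
If the anchors meet all classes, the second transition leads to $q_f$ instead, for weak and strong rules alike.
Then $q_f$ is reachable iff there is a successful derivation.

This VASS has exponential size and dimension $m|\Sigma|$.
By (F2) and Savitch's theorem, each oracle query can be answered in exponential space.
\end{proof}

\paragraph{Weak Creation.}
In the reductions so far, Destructor had no real choices.
The following gadget forces Constructor to report which of three nodes he has deleted, so that he can influence her labels.

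The gadget has strong nodes $\kappa,\tau,x_1,x_2,x_3$, distinguished by their labels.
The label of $\tau$ is $\top$, and the labels of the $x_i$ never change.
An \emph{$i$-link} is a weak node that is adjacent to $\kappa$ and to both $x_j$ with $j\ne i$, but not to~$x_i$.
Initially the weak nodes are one $i$-link for each $i$, the $x_i$ have no other neighbors, and $\tau$ is isolated.
We use two kinds of rules.
\begin{itemize}
\item A \emph{final} rule $\lr q,\top\wcr{\#}\#,\#\rr$ has the anchors $\kappa$ and~$\tau$. After it, no rule is applicable.
\item Every other rule \emph{announces} some~$i$. It creates exactly one weak node, which is an $i$-link. It adds no further edges at $x_1,x_2,x_3$ and none at~$\tau$.
\end{itemize}
An announcement of $i$ is \emph{truthful} if Destructor has just deleted an $i$-link or skipped.

\begin{lemma}\label{lem:gadget}
The following hold until a final rule is applied.
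\begin{enumerate}
\item[(a)] If Constructor has announced truthfully in all her previous turns, then at her current turn $x_1,x_2,x_3$ lie in the component of~$\kappa$.
\item[(b)] If Destructor has deleted a link in each turn, he can force a win as soon as Constructor skips or announces untruthfully.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Before each move of Destructor, links of all three kinds are present.
Two kinds survive his move, and together they join every $x_i$ to~$\kappa$.

(b) Just before her first deviation he has deleted the $i$-link, and exactly one $j$-link and one $l$-link remain, where $\{i,j,l\}=\{1,2,3\}$.
By symmetry, she skips or adds a $j$-link.
He deletes the $l$-link, and from then on deletes every new link immediately.
Now $x_j$ is isolated at each of her turns.
The node $\tau$ is isolated until she applies a final rule, and after that $x_j$ is isolated forever.
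\end{proof}

\begin{theorem}\label{thm:exptime}
For games with only weak creation and relabeling rules, the dynamic reachability problem is \EXPTIME-complete.
Hardness holds with anchored weak creation rules alone.
\end{theorem}
\begin{proof}
The solid networks in a derivation differ only in their labels.
So the oracle of Lemma~\ref{lem:solid} is a search in a graph of exponential size, which gives the upper bound.

For hardness we reduce from acceptance by an alternating Turing machine with polynomial space~\cite{CKS81}.
We may assume that all computations halt in an accepting or a rejecting state, and that in universal states exactly three transitions are available, with repetitions allowed.
Extend the gadget by one strong neighbor of $\kappa$ for each tape cell, labeled with its position and content.
The label of $\kappa$ holds the state and the head position.
A transition is simulated by a weak creation whose anchors are $\kappa$, the scanned cell, and two of the~$x_j$.
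In an existential state, every transition is available with every announcement.
In a universal state, the $i$-th transition is available only with the announcement~$i$.
Final rules exist for the accepting states.

If the machine accepts, Constructor announces truthfully, stays within accepting configurations, and ends with a final rule.
The network is then connected by Lemma~\ref{lem:gadget}(a).
Otherwise Destructor deletes a link in each turn, and in universal states he selects the link of a non-accepting successor.
Either Lemma~\ref{lem:gadget}(b) applies, or the simulation ends in a rejecting state with $\tau$ isolated.
\end{proof}

\section{Results for Extended Games}\label{sect:extended}

\paragraph{Adding Movement.}
One combination of rule types is covered neither by Section~\ref{sect:creation} nor by~\cite{GRT11}, namely strong creation with movement.
We simulate a Turing machine and, as in~\cite[Theorem~3.1]{GRT11}, use movement to enforce adjacency.
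Here the head is marked by the only node that is \emph{not} strong.

\begin{theorem}\label{thm:move}
For games with only anchored strong creation rules and movement rules, the dynamic reachability problem is undecidable, even if only one node of the initial network is not strong.
\end{theorem}
\begin{proof}
Let $M$ be a deterministic Turing machine with transition function $\delta$, initial state $q_0$, stop state $q_f$, and blank symbol~$\square$.
It starts on cell $0$ of an empty tape and never moves to the left of that cell.
The initial network is a path $\kappa,v_0,v_1$ with labels $(q_0,\square,0),h_0,e_1$, together with an isolated node $\tau$ labeled~$\top$.
The node $v_0$ is weak and the others are strong.

Below, $i,j,l$ range over the residues modulo $3$, and $\beta,\gamma$ over the tape symbols.
Rules \eqref{m:mark}--\eqref{m:write} are included whenever $\delta(q,\gamma)=(q',\gamma',s)$ with $s\in\{-1,1\}$ and $j=i+s$.
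\begin{align}
&\lr e_i\scr{e_{i+1}}(\square,i)\rr \label{m:grow}\\
&\lr (q,\gamma,i),\,(\beta,j)\scr{\#}[q,\gamma,i,\beta],\,h_j\rr \label{m:mark}\\
&\lr h_j\move h_i\rr \label{m:move}\\
&\lr [q,\gamma,i,\beta],\,h_i\scr{\#}(q',\beta,j),\,(\gamma',i)\rr \label{m:write}\\
&\lr (q_f,\gamma,i),\,e_l,\,\top\scr{\#}\#,\#,\#\rr \label{m:fin}
\end{align}
Rule \eqref{m:grow} extends the induced path $v_0,v_1,\dots$ of cell nodes.
There is always exactly one node that is not strong, and deleting it does not affect which rules are applicable.

We claim that whenever $\kappa$ has a label $(q,\gamma,i)$, the network encodes a configuration of the run of $M$ as follows.
The state is $q$, and the head scans $\gamma$ in a cell $p\equiv i\pmod 3$.
The node $v_p$ is not strong and has the label~$h_i$.
The last cell node $v_r$ has the label $e_{r\bmod 3}$, and the tape is blank from cell $r$ on.
Every other cell node is labeled with its content and its position modulo~$3$.

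This holds initially and is preserved by~\eqref{m:grow}.
Rule \eqref{m:move} is not applicable in such a network, as only one node has an $h$-label.
Rule \eqref{m:mark} reads some cell node of residue $j$ and marks it with~$h_j$.
After that, only \eqref{m:write} can change the label of $\kappa$, and it requires $v_p$ to be strong.
Movement is possible only between the two nodes with $h$-labels.
So the marked node must be adjacent to $v_p$, and by its residue it is~$v_{p+s}$.
When \eqref{m:write} is applied, $v_{p+s}$ is the node that is not strong, and the network then encodes the next configuration.
This proves the claim.

If $M$ does not stop, \eqref{m:fin} is never applicable and $\tau$ stays isolated.
If $M$ stops, Constructor simulates its run, extending the tape as needed, and applies~\eqref{m:fin}.
The cells to the left of the head are joined to $\kappa$ through~$v_0$.
The cells to its right, and $\tau$, are joined to $\kappa$ through the node created by~\eqref{m:fin}.
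The head cell, if active, is adjacent to the next cell, and all remaining nodes are adjacent to~$\kappa$.
So she wins.
\end{proof}

\begin{corollary}\label{cor:classification}
Let $T\subseteq\{\text{s-create},\text{w-create},\text{move},\text{relabel}\}$.
The dynamic reachability problem for games whose rules have types in $T$ is undecidable iff $T$ contains one of the sets
\[
\{\text{s-create},\text{relabel}\},\qquad\{\text{w-create},\text{move}\},\qquad\{\text{s-create},\text{move}\}.
\]
\end{corollary}
\begin{proof}
Undecidability for the first two sets is~\cite[Theorem~4.1]{GRT11}, and for the third it is Theorem~\ref{thm:move}.
Every other $T$ is contained in $\{\text{move},\text{relabel}\}$, in $\{\text{s-create},\text{w-create}\}$, or in $\{\text{w-create},\text{relabel}\}$.
In the first case the game has finitely many positions.
The other two cases are Theorems~\ref{thm:ack} and~\ref{thm:exptime}.
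\end{proof}

\paragraph{Two Creations per Turn.}
Lemma~\ref{lem:solid} uses that Destructor deletes nodes as fast as Constructor creates them.
Theorem~\ref{thm:ack} fails without this balance.
In analogy to multiple relabelings, a \emph{double rule} $\rho;\rho'$ applies two creation rules one after the other in the same turn.
It is applicable only if both steps are.

\begin{theorem}\label{thm:double}
For games with only creation rules and double rules, unanchored creation being allowed, the dynamic reachability problem is undecidable.
\end{theorem}
\begin{proof}
We reduce from the halting problem for deterministic two-counter machines started with zero counters~\cite{Min67}, using the standard device of letting the opponent challenge zero tests.
The initial network is the gadget of Lemma~\ref{lem:gadget}, with $\kappa$ labeled by the initial state.
The value of counter $h\in\{1,2\}$ is the number of nodes labeled $c_h$, all of which will be isolated.
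Let $\mathit{go}_i(q,q')$ be the weak creation rule that changes the label of $\kappa$ from $q$ to $q'$ and announces $i$, and put
\[
\mathit{inc}_h=\lr\scr{c_h}\rr,\qquad \mathit{dec}_h(q)=\lr q,c_h\scr{\#}q,\#\rr.
\]
With new labels $q^?,z_1,z_2$, we include the following rules for all $i\in\{1,2,3\}$.
\begin{itemize}
\item For ``$q$: increment counter $h$ and go to $q'$'', the rule $\mathit{inc}_h;\mathit{go}_i(q,q')$.
\item For ``$q$: if counter $h$ is positive, decrement it and go to $q'$, else go to $q''$'', the rules
\[
\mathit{dec}_h(q);\mathit{go}_i(q,q'),\quad \mathit{go}_i(q,q^?),\quad \mathit{go}_1(q^?,z_h),\quad \mathit{go}_2(q^?,q''),\quad \mathit{go}_3(q^?,q'').
\]
\item For $h=1,2$ and the stop state $q_f$, the rules $\mathit{dec}_{3-h}(z_h);\mathit{go}_i(z_h,z_h)$ and $\mathit{dec}_h(q_f);\mathit{go}_i(q_f,q_f)$.
\item Final rules for $z_1$, $z_2$, and $q_f$.
\end{itemize}
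If the machine stops, Constructor simulates it correctly and announces truthfully.
She reaches $q_f$, or she reaches $z_h$ while counter $h$ is zero.
In both cases she empties the counters and applies a final rule.
The network is then connected by Lemma~\ref{lem:gadget}(a).

If the machine does not stop, Destructor deletes the $1$-link when Constructor has just entered some $q^?$ although the tested counter is positive.
In all other turns he deletes the $2$-link.
By Lemma~\ref{lem:gadget}(b) we may assume that she never skips and announces truthfully.
If she simulates correctly, no final rule becomes applicable.
At her first false zero test she is forced into $z_h$ while a $c_h$-node exists, and this node stays isolated forever.
\end{proof}

\paragraph{Biconnectivity.}
Finally, consider the goal of~\cite{RT08}: the network must be \emph{biconnected}, that is, connected and without a cut node.
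For this goal the Ackermann lower bound needs neither unanchored rules nor weak nodes, so Theorem~\ref{thm:expspace} does not carry over.

\begin{theorem}\label{thm:biconnected}
Deciding whether Constructor can force a biconnected network is \ACK-hard, even for games with only anchored strong creation rules whose initial network is a path of three strong nodes.
\end{theorem}
\begin{proof}
Given a unit VASS, start with the path $\kappa,z,\tau$ labeled $q_0,\bot,\top$.
Use $\lr q\scr{c_i}q'\rr$ for increments, $\lr q,c_i,\bot\scr{\#}q',\#,\bot\rr$ for decrements, and rule~\eqref{r:fin}, after which no rule is applicable.
Every $c_i$-node has degree one, and so does $\tau$ until \eqref{r:fin} is applied.
Hence Constructor wins only if $(q_f,\zero)$ is reachable.

If she reaches this configuration and applies \eqref{r:fin}, then $\kappa$, $z$, $\tau$, and the last created node form a cycle.
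The remaining nodes are partitioned into the interiors of paths of length three from $\kappa$ to $z$, one for each decrement.
Such a network is biconnected, and (F1) applies.
\end{proof}

\section{Perspectives}\label{sect:perspectives}

Reachability games with only creation rules are as hard as Petri net coverability when all rules are anchored, and as hard as Petri net reachability otherwise.
We leave the following questions open.
\begin{enumerate}
\item For biconnectivity we have proved only a lower bound. Is the problem decidable for games with only creation rules? The exchange in Lemma~\ref{lem:exchange} does not control cut nodes.
\item With strong creation alone and unanchored rules allowed, our results place the problem between \EXPSPACE-hardness and \ACK. What is its exact complexity?
\item Our reductions use label alphabets that grow with the input. How hard are creation-only games with a fixed rule set, where only the initial network varies?
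\item Among the objectives proposed in~\cite{GRT11} is recurrence, where the network has to be connected infinitely often. Is it decidable for creation-only games with unanchored rules? Our certificate concerns a single moment, and an exchange may destroy connectivity at earlier ones.
\end{enumerate}

\end{document}
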